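# A square-root law for bandwidth selection in simultaneous matching and prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel matching is used both to predict the missing responses of a target sample and to estimate their mean. With $d$ covariates, prediction calls for bandwidths of order $n^{-1/(d+4)}$, which normally leave the mean with a dominating bias. We determine when one Nadaraya–Watson fit with a nonnegative kernel serves both purposes, if its local bandwidths are chosen from the covariates alone. Let the covariates be periodic, with a positive $C^2$ source density $p$ and a bounded target density $q$. Then the optimal prediction rate and a root-$n$ mean can be had together, for all smooth regression functions, if and only if $\int 1/q<\infty$. Every successful selector makes the local mean of the squared bandwidth proportional to $p^2/q$. We find the smallest possible risk constant, and give a selector in closed form that attains it and is semiparametrically efficient in every dimension. If both densities are positive and infinitely differentiable, two derivatives of the regression function suffice, so that the fit is also rate-minimax. The construction extends to a cube, for positive Lipschitz $q$, sufficiently smooth regression functions and prediction away from the boundary.

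**Keywords** Bandwidth selection · Statistical matching · Counterfactual analysis · Plug-in property · Variable bandwidth

**Mathematics Subject Classification** 62G05 · 62G08 · 62G20

## 1 Introduction

In statistical matching, a response is observed in a source sample and transferred to a target sample through common covariates. Barbeito et al. (2022) distinguish two goals: (a) predicting the individual responses, and (b) estimating their mean. They ask for a bandwidth that is optimal for both. Their selector minimizes the prediction error, which bounds the error of the mean from above. This solves (a), but not (b). With $d$ covariates, a global bandwidth tuned for prediction leaves a bias of order $n^{-2/(d+4)}$ in the mean, whose standard error is of order $n^{-1/2}$.

The usual remedy is to give up (a) and undersmooth, see Goldstein and Messer (1992), Cheng (1994) and Heckman et al. (1998). Bandwidth choice in this setting was studied by Frölich (2005), Galdo et al. (2008) and Häggström and de Luna (2014). For plain local averages, undersmoothing only helps in low dimensions. Abadie and Imbens (2006) exhibited the bias of nearest neighbour matching, and Viel et al. (2025) obtain efficiency without correction for $d\le3$. In higher dimensions one can use polynomial fits (Holzmann and Meister 2024; Han and Ding 2026). One can also choose the matches to balance the covariates in aggregate (Hasler and Tillé 2016; Wang and Zubizarreta 2023), which targets the mean and not the individual predictions.

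Bickel and Ritov (2003) speak of the plug-in property when a rate-optimal curve estimator also yields efficient estimators of functionals. It can be obtained with twicing kernels (Newey et al. 2004), or by adding a correction term as in Robins et al. (1994). In both cases the predictions are no longer averages of observed responses with nonnegative weights. That feature matters in data matching. It keeps predictions in their range and turns indicator responses into proper distribution functions. It is also desirable that the weights do not depend on the responses, so that one matching serves all variables.

We keep both features and vary only the bandwidth, from one target unit to the next. Write $p$ and $q$ for the source and target densities. For periodic covariates, positive $C^2$ density $p$ and bounded $q$, we prove the following.

1. Goals (a) and (b) are compatible if and only if $\int1/q<\infty$. This reverses the usual overlap condition: the target has to cover the source.
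2. A selector that meets both goals has no choice but to follow, in local mean square, the law
$$\text{bandwidth at }x\ \propto\ n^{-1/(d+4)}\,\frac{p(x)}{\sqrt{q(x)}}.\tag{1}$$
This determines the smallest possible asymptotic prediction risk.
3. A vanishing perturbation of (1), found from one linear system, attains that risk. It gives an efficient mean in every dimension if the regression function is sufficiently smooth. For smooth positive densities, a $C^2$ regression function is enough.

To our knowledge, the plug-in property has not been obtained before for Nadaraya–Watson regression with a nonnegative kernel, in any dimension.

Some of the ingredients are known. For a uniform source, (1) is the square-root law of Abramson (1982) for density estimation, see also Hall (1990). The differential operator behind it is familiar from diffusion maps (Coifman and Lafon 2006). Hashimoto et al. (2015) showed that the random walk on a neighbourhood graph with local radius $b$ has limiting stationary density proportional to $p^2/b^2$, and (1) equates that density to $q$. Our linear system uses the idea of covariate balancing from the papers cited above.

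Section 2 introduces the selector and states the main results. Section 3 gives examples, Section 4 treats covariates with a boundary, and Section 5 concludes. All proofs are in the Appendix.

## 2 The bandwidth selection method

### 2.1 Criterion functions and a closed expression for the selector

We observe an i.i.d. source sample $(X_i,Y_i)_{i\le n}$ with $X_i\sim p$, and an independent i.i.d. target sample $(Z_j)_{j\le N}$ with $Z_j\sim q$. We suppose $n/N\to\rho\in(0,\infty)$. Until Section 4, the covariates take values in the torus $(\mathbb R/\mathbb Z)^d$, which removes boundary effects. We assume:

**(A1)** $K$ is a Lipschitz, radially symmetric probability density on $\mathbb R^d$ that vanishes outside the unit ball.

**(A2)** $p$ is positive and of class $C^2$, and $q$ is bounded.

**(A3)** $Y_i=m(X_i)+\varepsilon_i$ with $\mathbb E(\varepsilon_i\mid X_i)=0$, and $\sigma^2(x)=\operatorname{Var}(\varepsilon_i\mid X_i=x)$ is continuous and positive.

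Write $\mu_2=\int\xi_1^2K(\xi)\,d\xi$ and $R(K)=\int K^2$. For a bandwidth $b\in(0,1/4]$, the Nadaraya–Watson weights are
$$w_i(z,b)=\frac{K((X_i-z)/b)}{\sum_lK((X_l-z)/b)}.$$
If the denominator is zero, the nearest neighbour of $z$ receives weight one.

A *selector* assigns bandwidths $h_1,\dots,h_N\in(0,1/4]$ to the target units. It may use all covariates and an independent randomization, but not the responses. It produces the predictions $\hat m_j=\sum_iw_i(Z_j,h_j)Y_i$ and the estimator $\hat\theta=N^{-1}\sum_j\hat m_j$ of $\theta=\int mq$. The two criteria are
$$\operatorname{MASE}(m)=\mathbb E\Big[\frac1N\sum_j\{\hat m_j-m(Z_j)\}^2\Big]\qquad\text{and}\qquad\mathbb E(\hat\theta-\theta)^2 .$$
Throughout, $h=n^{-1/(d+4)}$, so that $nh^d=h^{-4}$ and $n^{-1/2}=h^{2+d/2}$.

**Definition 1** A selector is *dual-purpose* if $\operatorname{MASE}(m)=O(h^4)$ and $\mathbb E(\hat\theta-\theta)^2=O(n^{-1})$ for every trigonometric polynomial $m$.

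The conditional bias at $z$ for a regression function $\varphi$ is
$$a(z,b;\varphi)=\sum_iw_i(z,b)\varphi(X_i)-\varphi(z).$$
It is approximately $b^2\mathcal L\varphi(z)$, where
$$\mathcal L\varphi=\frac{\mu_2}{2p^2}\operatorname{div}(p^2\nabla\varphi).$$
So a bandwidth function $b(\cdot)$ gives $\hat\theta$ a bias close to $\int qb^2\mathcal Lm$. By the divergence theorem, this vanishes for every $m$ if $qb^2\propto p^2$, which is (1). The higher-order terms, and the error from estimating $p$ and $q$, are removed by a small correction.

Fix a scale $c>0$, and put $\eta=1/\log n$ and $\omega=h^{-1/(2d+5)}$. Let $\mathcal V$ be the space of real trigonometric polynomials with integral zero and degree at most $\omega$ in each variable.

**Step 1** Compute one of the following two pilots.

- **(P1)** Let $\hat p,\hat q$ be the histograms on cubic cells of side $\delta=1/\lceil h^{-1/2}\rceil$, and set $\hat\lambda=c^2\hat p^2/\max(\hat q,\delta)$.
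- **(P2)** Let $\hat p,\hat q$ be wrapped Gaussian kernel density estimators with bandwidth $\eta$, and set $\hat\lambda=c^2\hat p^2/\hat q$.

Put $b_j^\pm=h\{(1\pm\eta)\hat\lambda(Z_j)\}^{1/2}$ and $a_j^\pm(\varphi)=a(Z_j,b_j^\pm;\varphi)$.

**Step 2** Define $B_u(\varphi)=B_0(\varphi)+D(u,\varphi)$, where
$$B_0(\varphi)=\frac1{2N}\sum_j\{a_j^+(\varphi)+a_j^-(\varphi)\},\qquad D(u,\varphi)=\frac1{2N}\sum_ju(Z_j)\{a_j^+(\varphi)-a_j^-(\varphi)\}.$$
Find $\hat u\in\mathcal V$ with $B_{\hat u}(\varphi)=0$ for all $\varphi\in\mathcal V$. In a basis $(e_k)$ of $\mathcal V$, its coefficient vector is $-\big(D(e_l,e_k)\big)_{k,l}^{-1}\big(B_0(e_k)\big)_k$.

**Step 3** Let $u^\circ$ be $\hat u$ clipped to $[-1,1]$. Independently over $j$, take $h_j=b_j^\pm$ with probability $\{1\pm u^\circ(Z_j)\}/2$.

If a step is not well defined, or gives a bandwidth outside $(0,1/4]$, set all $h_j=\min(h,1/4)$. Note that $B_{u^\circ}(m)$ is exactly the bias of $\hat\theta$ for $N^{-1}\sum_jm(Z_j)$, given the covariates.

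### 2.2 Asymptotic theory

**Theorem 1** *Under (A1)–(A3), a dual-purpose selector exists if and only if $\int1/q<\infty$.*

This follows from Theorems 2 and 3 below, which also identify the risk. It is expressed through
$$\mathcal R_c(m)=c^4\int(\mathcal Lm)^2\,\frac{p^4}{q}+\frac{R(K)}{c^d}\int\sigma^2\,\frac{q^{1+d/2}}{p^{1+d}}.\tag{2}$$

#### 2.2.1 What every selector has to do

The results of this subsection also hold for selectors that know $p$ and $q$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else.

**Theorem 2** *Assume (A1)–(A3), and consider a dual-purpose selector. Then $\int1/q<\infty$. Moreover, every subsequence has a further subsequence along which, for some $c>0$,*

*(i) $(Z_J,h_J^2/h^2)$ converges in distribution to a pair $(Z,\Lambda)$ with $\mathbb E(\Lambda\mid Z)=c^2p^2(Z)/q(Z)$;*

*(ii) $\liminf h^{-4}\operatorname{MASE}(m)\ge\mathcal R_c(m)$ for every $m\in C^2$.*

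If all $h_j$ are equal, then $\Lambda$ is independent of $Z$, because the empirical distribution of the $Z_j$ converges. Hence a global selector cannot be dual-purpose unless $q\propto p^2$.

It is often assumed that the target support lies strictly inside the source support. In that case the conflict between (a) and (b) costs a power of $n$.

**Proposition 1** *Assume (A1)–(A3), and let $q$ vanish on a nonempty open set. Consider a selector with $\mathbb E(\hat\theta-\theta)^2=O(n^{-1})$ for every trigonometric polynomial $m$. Let $M_n$ be its largest MASE over the $2d$ functions $\cos2\pi x_l$ and $\sin2\pi x_l$. Then $M_n\gtrsim n^{-3/4}$ if $d=1$, and $M_n\gtrsim n^{-2/(d+2)}/\log^4n$ if $d\ge2$.*

#### 2.2.2 What the proposed selector attains

We call $\hat\theta$ *efficient* at $m$ if
$$\hat\theta-\theta=\frac1N\sum_j\{m(Z_j)-\theta\}+\frac1n\sum_i\frac{q(X_i)}{p(X_i)}\,\varepsilon_i+r_n,\qquad n\,\mathbb Er_n^2\to0.\tag{3}$$
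Then $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with variance $\rho\operatorname{Var}m(Z_1)+\int\sigma^2q^2/p$. This is the semiparametric efficiency bound, cf. Hahn (1998).

**Theorem 3** *Assume (A1)–(A3) and $\int1/q<\infty$, and use the pilot (P1). Then $h^{-4}\operatorname{MASE}(m)\to\mathcal R_c(m)$ for every $m\in C^2$. Furthermore, $\hat\theta$ is efficient at every $m\in C^{(d+1)(d+2)}$.*

No smoothness of $q$ is needed here. By Theorem 2, $\inf_c\mathcal R_c(m)$ is the exact optimum of the asymptotic prediction risk among dual-purpose selectors.

Smoothness of the densities can replace smoothness of $m$. The next result holds on the class for which $h^4$ is the minimax rate of prediction (Stone 1982).

**Theorem 4** *Assume (A1) and (A3), let $p$ and $q$ be positive and infinitely differentiable, and use the pilot (P2). Then $h^{-4}\operatorname{MASE}(m)\to\mathcal R_c(m)$ and $\hat\theta$ is efficient at every $m\in C^2$. For every $M<\infty$,*
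$$\sup_{\|m\|_{C^2}\le M}\operatorname{MASE}(m)=O(n^{-4/(d+4)})\qquad\text{and}\qquad\sup_{\|m\|_{C^2}\le M}n\,\mathbb Er_n^2\to0 .$$

The bandwidths do not depend on the responses. So these conclusions hold with the same weights for every response that meets the assumptions, such as $1\{Y\le y\}$.

## 3 Examples

**Example 1 (no shift)** If $q=p$, the law (1) makes the bandwidth proportional to $\sqrt p$. Windows must be wider where the data are denser, contrary to the nearest neighbour rule.

**Example 2 (zeros of the target)** Let $q(x)\asymp|x-x_0|^\gamma$ near $x_0$, with $q$ bounded away from zero elsewhere. Then a dual-purpose selector exists exactly when $\gamma<d$. For $d=1$, a single zero of a Lipschitz target density rules it out, although $q/p$ is bounded.

**Example 3 (the price in the constant)** Let $d=1$, $p=1$, $q=1+\frac12\cos2\pi x$ and $m=\cos(2\pi x+\pi/4)$, with constant $\sigma$. The ratio of $\min_c\mathcal R_c(m)$ to the risk constant of the best global bandwidth is
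$$\Big(\int q^{-1}\Big)^{1/5}\Big(\int q^{3/2}\Big)^{4/5}\approx1.07 .$$
Seven percent more prediction error buys an efficient mean, whereas that global bandwidth leaves a bias of order $n^{-2/5}$.

## 4 Covariates with a boundary

Now let the covariates take values in $[0,1]^d$. Near a face, a local average is pulled inwards. Define
$$\zeta(t)=\frac{\int_{\xi_1>-t}\xi_1K(\xi)\,d\xi}{\int_{\xi_1>-t}K(\xi)\,d\xi},\qquad\nu=\int_0^1\zeta(t)\,dt>0 .$$
We use (P1) with two changes. First, $\hat\lambda$ is multiplied by $\mu_2/(2\nu)$ in the cells that touch the boundary. Second, $\mathcal V$ consists of the algebraic polynomials with integral zero and degree at most $\sqrt\omega$ in each variable. For the univariate Epanechnikov kernel, $\nu=\frac34(\log2-\frac12)$, so the boundary bandwidths shrink by a factor of about $0.83$.

**Theorem 5** *Assume (A1) and (A3) on $[0,1]^d$. Let $p$ be $C^2$, let $q$ be Lipschitz, and let both be positive on the closed cube. Then $\hat\theta$ is efficient at every $m\in C^{2(d^2+3d+1)}$. Further, let $\pi\ge0$ be continuous with compact support in the open cube. For every $m\in C^2$,*
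$$h^{-4}\,\mathbb E\Big[\frac1N\sum_j\pi(Z_j)\{\hat m_j-m(Z_j)\}^2\Big]$$
*converges to (2) with the factor $\pi$ inserted in both integrals.*

The weight $\pi$ only enters the prediction error. The mean $\theta$ is not trimmed.

## 5 Conclusions and discussion

For periodic covariates and a positive $C^2$ source density, the question whether one choice of bandwidths serves both matching and prediction has an exact answer. It is positive precisely when the target density has an integrable reciprocal. In that case the shape of the bandwidth function is forced, and only its scale $c$ is free.

The results have limits. The scale $c$ is fixed in advance. It is natural to choose it by a criterion like that of Barbeito et al. (2022), but that uses the responses and is not covered here. The numbers of derivatives in Theorems 3 to 5 are not claimed to be minimal. The sequences $\delta,\eta,\omega$ were chosen for the proofs, and we have not studied finite sample performance. On the cube we prove attainability only, and source densities that vanish somewhere are not treated.

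## Appendix

Constants $C,c_1>0$ may change from line to line, and $n$ is large. We use two standard facts.

**(F1)** On the torus, let $p$ be positive and $C^2$, and let $\psi$ be smooth with $\int p^2\psi=0$. Then $\mathcal L\varphi=\psi$ has a $C^2$ solution. If $p$ is $C^\infty$, the solution with integral zero satisfies $\|\varphi\|_{C^r}\le C_r\|\psi\|_{C^r}$ for $r\ge1$. This is the Fredholm alternative with Schauder estimates (Gilbarg and Trudinger 2001).

**(F2)** For $m\in C^s$ with $s\ge2$, there is a polynomial $\varphi$ of degree at most $L$ with $\|m-\varphi\|_{C^2}\le CL^{2-s}\|m\|_{C^s}$. It is trigonometric on the torus (Jackson's theorem) and algebraic on the cube (Bagby et al. 2002).

### A Local moments

Put $b_0=(n^{-1}\log^4n)^{1/d}$. Let $g$ be Lipschitz and vanish outside the ball of radius 2. By Bernstein's inequality, for fixed $z$ and $b\in[b_0,1/4]$,
$$\Big|\frac1{nb^d}\sum_ig\Big(\frac{X_i-z}b\Big)-\int g(\xi)p(z+b\xi)\,d\xi\Big|\le\frac{\log n}{\sqrt{nb^d}}\tag{4}$$
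except with probability $2\exp(-c_1\log^2n)$. The same holds with half the right-hand side. So a union bound over a grid of polynomial size makes (4) uniform in $z$ and $b$. The same argument applies to the target sample.

We apply this to $K$, $K^2$, $\xi_lK$, $\xi_l\xi_{l'}K$ and a Lipschitz majorant of the indicator of the unit ball. Let $\Omega_n$ be the event on which all these bounds hold. Then $\mathbb P(\Omega_n^c)=O(n^{-A})$ for every $A$. Below we intersect $\Omega_n$ with finitely many further events of this kind. Since the weights are nonnegative and sum to one, $\Omega_n^c$ contributes $O(n^{-A})$ to all risks.

**Lemma 1** *Let $e(b)=b^2+(nb^d)^{-1/2}\log n$. On $\Omega_n$, the following hold uniformly in $z$ and $b\in[b_0,1/4]$.*

*(i) A ball of radius $b$ contains at most $Cnb^d$ points of either sample. The sum $\sum_iK((X_i-z)/b)$ is of exact order $nb^d$ and equals $nb^d\{p(z)+O(e(b))\}$.*

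*(ii) $\sum_iw_i^2\asymp(nb^d)^{-1}$ and $\sum_iw_i|X_i-z|^2\asymp b^2$.*

*(iii) For $\varphi\in C^2$, with $\operatorname{osc}_b$ the modulus of continuity,*
$$|a(z,b;\varphi)-b^2\mathcal L\varphi(z)|\le Cb\,e(b)\|\varphi\|_{C^2}+Cb^2\operatorname{osc}_b(\nabla^2\varphi).$$

*(iv) $\sum_iw_i^2\sigma^2(X_i)=\{1+o(1)\}R(K)\sigma^2(z)/\{nb^dp(z)\}$ as $b\to0$.*

*Proof* Parts (i), (ii) and (iv) follow from (4), because $p$ is bounded above and below and $\sigma^2$ is uniformly continuous. A Taylor expansion of $p$ in (4) and the symmetry of $K$ give
$$\sum_iw_i(X_i-z)=\mu_2b^2\nabla\log p(z)+O(b\,e(b)),$$
$$\sum_iw_i(X_i-z)(X_i-z)^\top=\mu_2b^2I+O(b^2e(b)).$$
A second-order expansion of $\varphi$ now gives (iii). ∎

For $b\ge c_1h$ we have $e(b)\le Cb^2\log n$. Hence, on $\Omega_n$ and for $c_1h\le b\le Ch^{3/4}$,
$$|a(z,b;\varphi)|\le Cb^2\|\varphi\|_{C^2},\qquad|a(z,b;\varphi)-b^2\mathcal L\varphi(z)|\le Cb^2h^{1/2}\|\varphi\|_{C^3}.\tag{5}$$

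A selector does not use the responses, so
$$\operatorname{MASE}(m)=\mathbb E\Big[a(Z_J,h_J;m)^2+\sum_iw_i^2(Z_J,h_J)\sigma^2(X_i)\Big],\qquad\mathbb E\hat\theta-\theta=\mathbb E\,a(Z_J,h_J;m).\tag{6}$$

### B Proofs of Theorem 2 and Proposition 1

Define $M_n$ as in Proposition 1, and let $\mathcal A=\Omega_n\cap\{h_J\ge b_0\}$. We first show that every selector satisfies
$$\mathbb P(\mathcal A^c)\le CM_n\log^4n,\qquad\mathbb E\big[\{h_J^4+(nh_J^d)^{-1}\}1_{\mathcal A}\big]\le CM_n.\tag{7}$$

On $\Omega_n\cap\{h_J<b_0\}$, the weights are carried by the at most $C\log^4n$ source points within distance $b_0$ of $Z_J$. Thus $\sum_iw_i^2\ge c_1/\log^4n$ there. Also $M_n\ge c_1/n$, because $\sum_iw_i^2\ge1/n$ always. With (6), this gives the first bound.

The bound for $(nh_J^d)^{-1}$ follows from (6) and Lemma 1(ii). Finally, put $\chi_l(x)=\exp(2\pi\mathrm ix_l)$. On $\mathcal A$,
$$\sum_l|a(Z_J,h_J;\chi_l)|\ge\sum_l\sum_iw_i\{1-\cos2\pi(X_{il}-Z_{Jl})\}\ge8\sum_iw_i|X_i-Z_J|^2\ge c_1h_J^2 .$$
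Squaring and using (6) completes the proof of (7).

*Proof of Theorem 2* Here $M_n=O(h^4)$. Put $\Lambda_n=h_J^2/h^2$. By (7),
$$\mathbb P(\mathcal A^c)=O(h^4\log^4n),\qquad\mathbb E[(\Lambda_n^2+\Lambda_n^{-d/2})1_{\mathcal A}]=O(1).$$
So $(Z_J,\Lambda_n)$ is tight on the product of the torus and $(0,\infty)$, and $\Lambda_n1_{\mathcal A}$ is uniformly integrable. Pass to a subsequence with a limit $(Z,\Lambda)$. Then $Z\sim q$, $\Lambda>0$ and $\mathbb E\Lambda^2<\infty$.

For a trigonometric polynomial $\varphi$, Lemma 1(iii) gives
$$\mathbb E\big|a(Z_J,h_J;\varphi)-h^2\Lambda_n\mathcal L\varphi(Z_J)1_{\mathcal A}\big|\le C\,\mathbb P(\mathcal A^c)+Ch^3\log n\;\mathbb E\big[(\Lambda_n^{3/2}+\Lambda_n^{1/2-d/4})1_{\mathcal A}\big].$$
Both exponents lie in $[-d/2,2]$, so the right-hand side is $o(h^2)$. On the other hand, $\mathbb E\,a(Z_J,h_J;\varphi)=O(n^{-1/2})=o(h^2)$ by assumption and (6). Therefore $\mathbb E[\Lambda\mathcal L\varphi(Z)]=0$, and by approximation this holds for all $\varphi\in C^2$.

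Write $\ell(z)=\mathbb E(\Lambda\mid Z=z)$. By (F1), $\int q\ell\psi=0$ for every smooth $\psi$ with $\int p^2\psi=0$. Hence $q\ell=c^2p^2$ almost everywhere, for a constant $c$ that is positive because $\mathbb E\Lambda>0$. This proves (i), and shows that $q>0$ almost everywhere. Moreover,
$$c^4\int p^4/q=\mathbb E\,\ell(Z)^2\le\mathbb E\Lambda^2<\infty,$$
so $\int1/q<\infty$.

For (ii), put
$$F(z,\lambda)=\lambda^2\{\mathcal Lm(z)\}^2+R(K)\sigma^2(z)\lambda^{-d/2}/p(z).$$
Fix $T>1$. On $\Omega_n\cap\{1/T<\Lambda_n<T\}$, Lemma 1 shows that the integrand of the MASE in (6) is $h^4\{F(Z_J,\Lambda_n)+o(1)\}$, uniformly. Apply the portmanteau theorem and let $T\to\infty$. Since $F$ is convex in $\lambda$, Jensen's inequality gives
$$\liminf h^{-4}\operatorname{MASE}(m)\ge\mathbb EF(Z,\Lambda)\ge\mathbb EF(Z,\ell(Z))=\mathcal R_c(m).\qquad∎$$

*Proof of Proposition 1* There is a smooth $\psi$ that equals 2 on the support of $q$ and has $\int p^2\psi=0$. By (F1) and approximation, some trigonometric polynomial $\varphi$ satisfies $\mathcal L\varphi\ge1$ on that support. On $\mathcal A$, Lemma 1(iii) and the inequality $xy\le x^2/4+y^2$ give
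$$a(Z_J,h_J;\varphi)\ge\tfrac12h_J^2-Ch_J^4-C\log^2n/(nh_J^d).$$
Taking expectations and using (6) and (7), we obtain
$$\mathbb E[h_J^21_{\mathcal A}]\le C(n^{-1/2}+M_n\log^4n).$$
If $\mathbb P(\mathcal A)<1/2$, the claim follows from (7). Otherwise (7) and Jensen's inequality yield
$$M_n\ge c_1n^{-1}(n^{-1/2}+M_n\log^4n)^{-d/2}.$$
Hence $M_n\ge c_1\min\{n^{-1+d/4},\,n^{-2/(d+2)}/\log^4n\}$, which is the claim. ∎

### C Proof of Theorem 3

Let a bar denote averaging over the cells. By Bernstein's inequality, we may include in $\Omega_n$ the bounds $|\hat p-p|\le C\delta$ and $|\hat q-\bar q|\le\delta/2$ for the histograms. We work on $\Omega_n$. Then $c_1\le\hat\lambda\le C/\delta$, so all $b_j^\pm$ lie between $c_1h$ and $b_*=Ch^{3/4}$.

**The linear system.** Define
$$\mathcal D(u,\varphi)=\frac{\mu_2}2\int p^2\nabla u\cdot\nabla\varphi=-\int p^2u\,\mathcal L\varphi .$$
We have $\hat q\hat\lambda\le c^2\hat p^2$, with equality outside $\{\bar q<2\delta\}$. By the inequalities of Markov and Jensen, that set has volume at most $2\delta\int1/\bar q\le2\delta\int1/q$. Since $\hat\lambda$ is constant on cells, every Lipschitz function $\psi$ satisfies
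$$\frac1N\sum_j\hat\lambda(Z_j)\psi(Z_j)=\int\hat q\hat\lambda\psi+O(\delta\|\psi\|_{\rm Lip})=c^2\int p^2\psi+O(\delta\|\psi\|_{\rm Lip}),$$
where $\|\psi\|_{\rm Lip}$ includes the supremum norm. Taking $\psi=1$ and $\psi=u\mathcal L\varphi$, and using (5), we obtain
$$\frac1N\sum_j|a_j^\pm(\varphi)|\le Ch^2\|\varphi\|_{C^2},\tag{8}$$
$$\frac1N\sum_ju(Z_j)a_j^\pm(\varphi)=-(1\pm\eta)c^2h^2\mathcal D(u,\varphi)+O(h^{5/2}\|u\|_{C^1}\|\varphi\|_{C^3}).\tag{9}$$

Write $|u|_*=\|\nabla u\|_{L^2}$. The inequalities of Poincaré, Nikolskii and Bernstein give, for $u\in\mathcal V$,
$$\|u\|_{L^2}\le C|u|_*,\qquad\|u\|_{C^1}\le C\omega^{d/2}|u|_*,\qquad\|u\|_{C^3}\le C\omega^{d/2+2}|u|_*.\tag{10}$$
Also $h^{1/2}\omega^{d+2}=h^{1/(4d+10)}=o(\eta)$. So (9) and (10) imply
$$-D(u,u)\ge c_1\eta h^2|u|_*^2\qquad(u\in\mathcal V).\tag{11}$$
Hence the system in Step 2 has a unique solution $\hat u$.

By (9) with $u=1$, we have $|B_0(\hat u)|\le Ch^{5/2}\|\hat u\|_{C^3}$. Since $-D(\hat u,\hat u)=B_0(\hat u)$, (10) and (11) give
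$$\|\hat u\|_\infty\le Ch^{1/2}\omega^{d+2}/\eta\to0 .$$
Thus no clipping occurs.

**The bias of the mean.** Let $s=(d+1)(d+2)$, and take $\varphi$ from (F2) with $L=\lfloor\omega\rfloor$. The functional $B_{\hat u}$ annihilates $\mathcal V$ and the constants. So (8) gives
$$|B_{u^\circ}(m)|=|B_{\hat u}(m-\varphi)|\le Ch^2\omega^{2-s}=Ch^{2+d(d+3)/(2d+5)}=o(n^{-1/2}).\tag{12}$$

**The weights.** Put $W_i=N^{-1}\sum_jw_i(Z_j,h_j)$. We claim that
$$n\,\mathbb E\sum_i\Big(W_i-\frac{q(X_i)}{np(X_i)}\Big)^2\to0.\tag{13}$$
Write $K_b=b^{-d}K(\cdot/b)$. A ball of radius $b_*$ meets at most $2^d$ cells, and within a cell the bandwidths agree up to factors $1+O(\eta)$. Lemma 1(i) therefore gives $nW_i\le C$ for all $i$.

Suppose that $X_i$ is farther than $2b_*$ from the cell boundaries, and put $b=h\hat\lambda(X_i)^{1/2}$. Only units $j$ in the cell of $X_i$ contribute to $W_i$, and for them
$$|K_{h_j}(y)-K_b(y)|\le C\eta b^{-d}1\{|y|\le2b\}.$$
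By Lemma 1(i) and by (4) for the target sample, uniformly in such $i$,
$$nW_i=(K_b*q)(X_i)/p(X_i)+o(1).$$
The excluded region has volume $O(b_*/\delta)=o(1)$. Furthermore, $\sup_{b\le b_*}|K_b*q-q|$ is bounded and tends to zero at every Lebesgue point of $q$. Dominated convergence proves (13).

**Efficiency.** With $\Delta=N^{-1}\sum_ja(Z_j,h_j;m)$, the remainder in (3) is
$$r_n=\Delta+\sum_i\Big(W_i-\frac{q(X_i)}{np(X_i)}\Big)\varepsilon_i.\tag{14}$$
Given the covariates, $\Delta$ has mean $B_{u^\circ}(m)$ and variance at most $Cb_*^2\|m\|_{C^1}^2/N$. Given the covariates and the bandwidths, the $\varepsilon_i$ are independent and centred, with bounded variances. Hence (12) and (13) imply $n\mathbb Er_n^2\to0$.

**The prediction error.** Let $m\in C^2$. By Lemma 1 and the uniform continuity of $\mathcal Lm$, $\sigma^2$ and $p$, the average over $J$ of the integrand of the MASE in (6) equals
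$$h^4\int\hat q\hat\lambda^2\{(\mathcal Lm)^2+o(1)\}+h^4\int\hat q\hat\lambda^{-d/2}\{R(K)\sigma^2/p+o(1)\}.$$
Uniformly on $\Omega_n$, we have $\hat q\to q$ and $\hat\lambda\to c^2p^2/q$ in measure. The second integrand is bounded. For the first,
$$\hat q\hat\lambda^2\le C/\max(\hat q,\delta)\le2C/\bar q\le2C\,\overline{(1/q)},$$
and the cell averages of an integrable function are uniformly integrable. So the sum is $h^4\{\mathcal R_c(m)+o(1)\}$. ∎

### D Proof of Theorem 4

Let $\tilde p,\tilde q$ be the expectations of the estimators in (P2). Put $\tilde\lambda=c^2\tilde p^2/\tilde q$ and $\varrho=q\tilde\lambda/p^2$. Then $\varrho=c^2+O(\eta^2)$ in every $C^r$ norm. By Hoeffding's inequality and a grid, we may include in $\Omega_n$ the bound $\|\hat\lambda-\tilde\lambda\|_{C^1}\le n^{-1/2}\log^Cn$.

On $\Omega_n$, all bandwidths are now of exact order $h$, and $\hat\lambda\to c^2p^2/q$ uniformly. The assertions on the MASE follow from (5), (6) and Lemma 1. The proof of (13) also applies, with no excluded region, because $\hat\lambda$ has a bounded gradient. By (14), it remains to show that
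$$\mathbb E[B_{u^\circ}(m)^21_{\Omega_n}]\le Chn^{-1}\|m\|_{C^2}^2.\tag{15}$$

Let $\tilde B_u$ be $B_u$ computed with $\tilde\lambda$ in place of $\hat\lambda$. The key point is that a smooth correction can cancel the expected bias at all frequencies, including those outside $\mathcal V$.

**Lemma 2** *There are nonrandom $u_n\in\mathcal V$ with $\|u_n\|_\infty\to0$ such that $|\mathbb E\tilde B_{u_n}(\varphi)|\le Cn^{-1}\|\varphi\|_\infty$ for all continuous $\varphi$.*

*Proof* Fix a sign, and put $\beta=\{(1\pm\eta)\tilde\lambda\}^{1/2}$ and $b=h\beta(z)$. Up to an error $O(n^{-2}\|\varphi\|_\infty)$ from empty windows,
$$\mathbb E\,a(z,b;\varphi)=\int_{|\xi|\le1}\{\varphi(z+b\xi)-\varphi(z)\}\,p(z+b\xi)H(z,\xi)\,d\xi,\tag{16}$$
where
$$H(z,\xi)=nb^d\,\mathbb E\frac{K(\xi)}{K(\xi)+\sum_{i=2}^nK((X_i-z)/b)},$$
with $0/0=0$. Note that $H$ is even in $\xi$.

*Smoothness of $H$.* Using $1/x=\int_0^\infty e^{-tx}dt$, we can write
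$$H(z,\xi)=nb^dK(\xi)\int_0^\infty e^{-tK(\xi)}\{1-y(z,t)\}^{n-1}dt,$$
$$y(z,t)=b^d\int(1-e^{-tK(\xi')})\,p(z+b\xi')\,d\xi'.$$
Here $c_1h^d\min(t,1)\le y\le Ch^d$. Also $|\partial_z^\alpha y|\le C_\alpha y$, since $p$ and $\beta$ are bounded below and have bounded derivatives. The chain rule gives
$$|\partial_z^\alpha(1-y)^{n-1}|\le C_\alpha(1+ny)^{|\alpha|}(1-y)^{n-1-|\alpha|}\le C_\alpha e^{-ny/4}.$$
Splitting the integral at $t=1$ shows that all $z$-derivatives of $H$ are bounded, uniformly in $n$ and $\xi$. By (4), $H=K(\xi)/p(z)+O(h^2\log n)$ uniformly. Interpolating between this bound and a high derivative yields, for every $r$,
$$\|H(\cdot,\xi)-K(\xi)/p\|_{C^r}\le C_rh.\tag{17}$$

*The adjoint.* Let $\psi$ be smooth. For $|t|\le h$ and $|\xi|\le1$, the map $z\mapsto z+t\beta(z)\xi$ is a diffeomorphism of the torus. Its inverse $\Theta$ has bounded derivatives of every order in $t$ and the space variable. A change of variables gives
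$$\iint\psi(z)H(z,\xi)\,p(z+t\beta\xi)\{\varphi(z+t\beta\xi)-\varphi(z)\}\,d\xi\,dz=\int\varphi(x)\Phi(t,x)\,dx,\tag{18}$$
where
$$\Phi(t,x)=\int_{|\xi|\le1}\big[p(x)\,\psi(\Theta x)H(\Theta x,\xi)\det\nabla\Theta(x)-\psi(x)H(x,\xi)\,p(x+t\beta(x)\xi)\big]\,d\xi .$$
The function $\Phi$ is even in $t$ and vanishes at $t=0$. Taking $\varphi=1$ shows that $\int\Phi(t,x)\,dx=0$.

Expand $\Phi$ to second order in $t$, and use (17) to replace $H$ by $K/p$ in the quadratic term. After this replacement, the coefficient of $t^2$ on the left of (18) is, for smooth $\varphi$,
$$\int\psi\beta^2\mathcal L\varphi=\int\varphi\,p^2\mathcal L(\beta^2\psi/p^2).$$
Hence, for every $r$,
$$\big\|\Phi(h,\cdot)-h^2p^2\mathcal L(\beta^2\psi/p^2)\big\|_{C^r}\le C_rh^3\|\psi\|_{C^{r+3}}.$$

Apply this with $\psi=q(1\pm u)/2$, and add over the two signs. For bounded smooth $u$, (16) gives
$$\mathbb E\tilde B_u(\varphi)=h^2\int\varphi\,\mathcal T(u)+O(n^{-2}\|\varphi\|_\infty),\qquad\mathcal T(u)=p^2\mathcal L\{\varrho(1+\eta u)\}+\mathcal E(u).$$
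Here $\int\mathcal T(u)=0$, and $\mathcal E$ is affine with
$$\|\mathcal E(0)\|_{C^r}\le C_rh,\qquad\|\mathcal E(u)-\mathcal E(u')\|_{C^r}\le C_rh\|u-u'\|_{C^{r+3}}.$$

*Iteration.* Let $f$ be smooth with $\int f=0$. By (F1), the equation $p^2\mathcal L(\varrho v)=f$ has a solution $v=\mathcal Sf$ with $\|v\|_{C^r}\le C_r\|f\|_{C^r}$. Adding a multiple of $1/\varrho$, we arrange $\int v=0$. Define
$$u^{(0)}=\frac1\eta\Big(\frac{1}{\varrho\int\varrho^{-1}}-1\Big),\qquad u^{(l+1)}=u^{(l)}-\frac1\eta\,\mathcal S\mathcal T(u^{(l)}).$$
Then $u^{(0)}$ has integral zero and is $O(\eta)$ in every $C^r$. The function $\varrho(1+\eta u^{(0)})$ is constant, so $\mathcal T(u^{(0)})=\mathcal E(u^{(0)})=O(h)$. Moreover,
$$\mathcal T(u^{(l+1)})=\mathcal E(u^{(l+1)})-\mathcal E(u^{(l)}).$$
By induction, $\mathcal T(u^{(l)})=O(h^{l+1}\eta^{-l})$ and $u^{(l)}=O(\eta)$ in every $C^r$. For $l=d+4$ the residual is $O(1/n)$.

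Let $u_n$ be the projection of $u^{(d+4)}$ on $\mathcal V$. Since $\omega$ is a positive power of $n$, the two functions differ by $O(1/n)$ uniformly. This changes $\mathbb E\tilde B$ by $O(n^{-1}\|\varphi\|_\infty)$. ∎

**Fluctuations.** Replace one observation by an independent copy, and suppose that both data sets lie in $\Omega_n$. Replacing a target point changes $\tilde B_{u_n}(\varphi)$ by at most $Ch\|\varphi\|_{C^1}/N$. Replacing a source point affects at most $CNh^d$ of the local biases, each by at most $Ch\|\varphi\|_{C^1}/(nh^d)$. So the Efron–Stein inequality gives
$$\operatorname{Var}\tilde B_{u_n}(\varphi)\le Ch^2n^{-1}\|\varphi\|_{C^1}^2 .$$
Since $K$ is Lipschitz, Lemma 1(i) also gives $|a(z,b;\varphi)-a(z,b';\varphi)|\le C|b-b'|\,\|\varphi\|_{C^1}$ for $b,b'\asymp h$. This controls $B_{u_n}-\tilde B_{u_n}$ on $\Omega_n$. Together with Lemma 2, we obtain
$$\mathbb E[B_{u_n}(\varphi)^21_{\Omega_n}]\le Ch^2n^{-1}\log^Cn\;\|\varphi\|_{C^1}^2.\tag{19}$$

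**Stability.** Comparison with the target histogram shows that, on $\Omega_n$,
$$\frac1N\sum_j\psi(Z_j)=\int q\psi+O(\delta\|\psi\|_{\rm Lip}).$$
With (5), this gives
$$D(u,u)=-\eta h^2\mathcal D(\varrho u,u)+O(h^{5/2}\|u\|_{C^1}\|u\|_{C^3}).$$
As $\varrho\to c^2$ in $C^1$, (10) shows that (11) holds again. Thus $\hat u$ exists.

Put $v=\hat u-u_n$, so that $-D(v,v)=B_{u_n}(v)$. Let $(e_k)$ be the orthonormal trigonometric basis of $\mathcal V$. It has $O(\omega^d)$ elements, each with $\|e_k\|_{C^1}\le C\omega$. By (10) and (11),
$$\|v\|_\infty^2\le\frac{C\omega^d}{\eta^2h^4}\sum_kB_{u_n}(e_k)^2 .$$
Therefore (19) yields
$$\mathbb E[\|v\|_\infty^21_{\Omega_n}]\le C\omega^{2d+2}h^{-2}n^{-1}\log^Cn\le Ch^{-3}n^{-1}.$$
Since $|u_n|\le1$, clipping does not increase the distance to $u_n$. By (5),
$$|B_{u^\circ}(m)-B_{u_n}(m)|\le Ch^2\|m\|_{C^2}\|v\|_\infty .$$
Combining the last two displays with (19) for $\varphi=m$ proves (15). ∎

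### E Proof of Theorem 5

Inequality (4) holds with the densities extended by zero. Kernel denominators remain of exact order $nb^d$, and the expansions of Lemma 1 hold at distance at least $b$ from the boundary. On $\Omega_n$ all bandwidths are of exact order $h$. This gives the assertion on prediction and, as before, (13).

The inequalities (10) remain true by those of Poincaré, Nikolskii and Markov, because the degree is at most $\sqrt\omega$. With $L=\lfloor\sqrt\omega\rfloor$ and $s=2(d^2+3d+1)$, (F2) gives the same approximation error $O(\omega^{-d(d+3)})$ as in (12). It therefore suffices to verify (8) and (9), where now $\mathcal D(u,\varphi)=\frac{\mu_2}2\int p^2\nabla u\cdot\nabla\varphi$.

By Bernstein's inequality, we may assume that each boundary cell contains $O(Nh\delta^{d-1})$ target points within distance $Ch$ of the boundary. These points have $|a_j^\pm(\varphi)|\le Ch\|\varphi\|_{C^1}$, and all others obey (5). This proves (8).

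For (9), normalize $\|u\|_{C^1}=\|\varphi\|_{C^3}=1$. The boundary cells have total volume $O(\delta)$. So, as in Appendix C, the interior cells contribute
$$(1\pm\eta)c^2h^2\int p^2u\,\mathcal L\varphi+O(h^2\delta).\tag{20}$$
The $O(\delta^{2-d})$ cells that touch two or more faces contribute $O(h^2\delta^{d-1})$ each, and $O(h^2\delta)$ in total.

Now consider a cell $I$ that touches exactly one face, with outer normal $\mathbf n$. Let $b$ be the common value of $b_j^\pm$ in $I$, and let $t_j$ be the distance from $Z_j$ to the face. By (4) and a first-order expansion,
$$a_j^\pm(\varphi)=-b\,\zeta(t_j/b)\,\partial_{\mathbf n}\varphi(Z_j)+O(h^2).$$
The function $\zeta$ is Lipschitz and vanishes on $[1,\infty)$, and $q$ is Lipschitz. Bernstein's inequality, applied on a grid of values $b\asymp h$, thus lets us include in $\Omega_n$ the relation
$$\frac1N\sum_{Z_j\in I}\zeta(t_j/b)=\nu b\,\delta^{d-1}\{\hat q+O(\delta)\}.$$
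By construction, $\nu b^2\hat q=(1\pm\eta)c^2h^2\mu_2\hat p^2/2$ on $I$. Summing over these cells gives
$$-(1\pm\eta)c^2h^2\,\frac{\mu_2}2\int_{\partial[0,1]^d}p^2u\,\partial_{\mathbf n}\varphi+O(h^2\delta).\tag{21}$$
By Green's formula, the sum of (20) and (21) is $-(1\pm\eta)c^2h^2\mathcal D(u,\varphi)+O(h^{5/2})$. This is (9), and efficiency follows as in Appendix C. ∎

## References

Abadie A, Imbens GW (2006) Large sample properties of matching estimators for average treatment effects. Econometrica 74:235–267

Abramson IS (1982) On bandwidth variation in kernel estimates: a square root law. Ann Stat 10:1217–1223

Bagby T, Bos L, Levenberg N (2002) Multivariate simultaneous approximation. Constr Approx 18:569–577

Barbeito I, Cao R, Sperlich S (2022) Bandwidth selection for statistical matching and prediction. TEST. https://doi.org/10.1007/s11749-022-00838-7

Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be "plugged-in". Ann Stat 31:1033–1053

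Cheng PE (1994) Nonparametric estimation of mean functionals with data missing at random. J Am Stat Assoc 89:81–87

Coifman RR, Lafon S (2006) Diffusion maps. Appl Comput Harmon Anal 21:5–30

Frölich M (2005) Matching estimators and optimal bandwidth choice. Stat Comput 15:197–215

Galdo JC, Smith J, Black D (2008) Bandwidth selection and the estimation of treatment effects with unbalanced data. Ann Écon Stat 91–92:189–216

Gilbarg D, Trudinger NS (2001) Elliptic partial differential equations of second order. Springer, Berlin

Goldstein L, Messer K (1992) Optimal plug-in estimators for nonparametric functional estimation. Ann Stat 20:1306–1328

Häggström J, de Luna X (2014) Targeted smoothing parameter selection for estimating average causal effects. Comput Stat 29:1727–1748

Hahn J (1998) On the role of the propensity score in efficient semiparametric estimation of average treatment effects. Econometrica 66:315–331

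Hall P (1990) On the bias of variable bandwidth curve estimators. Biometrika 77:529–535

Han F, Ding P (2026) Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692

Hashimoto T, Sun Y, Jaakkola T (2015) Metric recovery from directed unweighted graphs. In: Proceedings of AISTATS 2015

Hasler C, Tillé Y (2016) Balanced k-nearest neighbour imputation. Statistics 50:1310–1331

Heckman JJ, Ichimura H, Todd P (1998) Matching as an econometric evaluation estimator. Rev Econ Stud 65:261–294

Holzmann H, Meister A (2024) Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494

Newey WK, Hsieh F, Robins JM (2004) Twicing kernels and a small bias property of semiparametric estimators. Econometrica 72:947–962

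Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. J Am Stat Assoc 89:846–866

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Stat 10:1040–1053

Viel S, Truquet L, Yamane I (2025) Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633

Wang Y, Zubizarreta JR (2023) Large sample properties of matching for balance. Stat Sin 33:1789–1808
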